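\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{\large Close Calls Matter:\\ One-Bit Phase Retrieval on Comparison Graphs,\\ with Optimal Rates at Every Noise Level}}
\author{Claude}
\date{Autonomous unpublished manuscript}

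\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector in $\CC^n$ from $m$ one-bit comparisons among $N$ Gaussian intensities that have undergone an unknown, possibly random perturbation. Mroueh and Rosasco treated disjoint pairs, assuming only that a signal-to-noise ratio $\lambda$ is positive, and obtained an error of order $(n\log n/m)^{1/4}$ for fixed $\lambda$. Under the same assumption, and for comparisons along any regular graph, we give a nearly linear time algorithm with error
\[
O\Big(\frac p\lambda\sqrt{\frac nN}+\sqrt{\frac{pn}m}+\frac nm\Big)\qquad\text{once } N\ge Cn/\lambda^2,
\]
where $p$ is the probability that a comparison is wrong. The algorithm knows neither $p$ nor $\lambda$. For Gaussian noise we prove a matching lower bound, for every graph and every noise level. In particular, at noise level $\eta\le1$, an order of $1/\eta$ comparisons per intensity is necessary and sufficient to reach the error $\eta\sqrt{n/N}$, which cannot be improved even without quantization.
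\end{abstract}

\section{Introduction}
Phase retrieval asks for a vector $x_0\in\CC^n$ given the intensities $|a_i^*x_0|^2$. It is the basic inverse problem of crystallography and diffraction imaging, where detectors do not record phases. When the intensities are accurate, it can be solved by semidefinite programming \cite{CSV} or by alternating minimization from a spectral starting point \cite{NJS}. Actual detectors saturate and add noise, often in ways that are not known.

Mroueh and Rosasco \cite{MR} proposed to split the intensities into disjoint pairs and to record only which member of each pair is larger. These bits are unaffected by strictly increasing distortions, and one eigenvector computation turns them into an estimate of $x_0$. The error of this estimate decays slowly, even when every bit is correct. Moreover, each new bit costs two new measurements, although one could also compare again the intensities already measured. This leads to two questions.
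\begin{enumerate}
\item \textit{Accuracy: How small can the error be at a given noise level, and can a fast algorithm achieve it without knowing the perturbation?}
\item \textit{Measurements versus bits: When noisy intensities are reused, which part of the error is due to the number of measurements, and which to the number of comparisons?}
\end{enumerate}
We answer both with one bound, which holds for every perturbation allowed in \cite{MR} and is sharp up to a constant for Gaussian noise. The algorithm starts from the eigenvector of \cite{MR}. It then runs power iterations that use only the \emph{close calls}, the pairs whose intensities are nearly equal according to the current estimate. The width defining a close call is halved at each iteration, until the close calls stop agreeing with the estimate.

Section \ref{sec:back} recalls earlier work and Section \ref{sec:sum} outlines our results. Section \ref{sec:main} gives the model, the algorithm and the theorems. Section \ref{sec:theory} derives the upper bounds from three propositions, and Section \ref{sec:comp} counts operations. The remaining proofs are in the appendices.

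\medskip
\noindent\textbf{Notations:} Throughout, $n\ge2$ and $\|x_0\|=1$. We write $a^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We put $\dist(x,x')=\min_\phi\|x-e^{i\phi}x'\|$ and $P=I-x_0x_0^*$. For unit $x$ one has $\dist(x,x_0)\le\sqrt2\|Px\|$. The letters $c,C$ stand for positive absolute constants, not always the same, and $C_\beta$ depends only on $\beta$.

\section{Background and Previous Work}\label{sec:back}
We first fix the measurement model, which is that of \cite{MR}.

\begin{definition}[Perturbed intensities]\label{def:model}
Let $a_1,\dots,a_N$ be i.i.d.\ $\mathcal N(0,\frac12I_n)+i\mathcal N(0,\frac12I_n)$, and let
\[
E_i=|a_i^*x_0|^2,\qquad b_i=\theta(E_i),\qquad y_{ij}=\sign(b_i-b_j).
\]
The map $\theta$ may be random: $b_i$ is a fixed measurable function of $\omega_i=(E_i,\nu_i)$, where the $\nu_i$ are i.i.d.\ and independent of the sensing vectors. Set
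\begin{equation}\label{eq:lp}
\lambda=\E\big[y_{12}(E_1-E_2)\big],\qquad p=\PP\big(y_{12}\ne\sign(E_1-E_2)\big).
\end{equation}
\end{definition}
Ties may be recorded as $0$, or broken by independent uniform labels included in the $\nu_i$. The proofs cover both conventions. The variables $E_i$ and $|E_1-E_2|$ are standard exponential, so $\lambda\le1$.

\medskip
\noindent\textbf{Spectral Recovery from Disjoint Pairs.}
In \cite{MR} there are $m=N/2$ disjoint pairs $ij$, and the estimate $\hat x$ is a leading eigenvector of
\begin{equation}\label{eq:C}
\hat C=\frac1m\sum_{ij}y_{ij}(a_ia_i^*-a_ja_j^*),
\end{equation}
whose mean is $\lambda x_0x_0^*$. Theorem 1 of \cite{MR} states that, for a fixed $x_0$ and $\lambda>0$,
\begin{equation}\label{eq:MR}
m\ge\frac{Cn\log n}{\lambda\epsilon^2}\quad\Longrightarrow\quad\dist(\hat x,x_0)^2\le\epsilon
\end{equation}
with probability $1-O(n^{-2})$. (Remark \ref{rem:lambda} shows that $\lambda$ must be replaced by $\lambda^2$ here.) Spectral methods for related binary models were later analyzed in \cite{YWCL,DB}. Their error bounds decay like $m^{-1/2}$.

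\medskip
\noindent\textbf{Fast Rates from Independent Bits.}
For real signals and bits $\sign(|a_i^\top x_0|-\tau)$ with a known threshold, Chen and Yuan \cite{CY} proved the error bound $\frac nm\log\frac mn$ for Hamming distance minimization, the bound $\frac nm\log^2\frac mn$ for gradient descent, and a lower bound of order $n/m$. Their upper bounds are uniform in the signal, and the first also covers adversarial flips. Chen, Li, Liu and Wei \cite{CLLW} observe which of several intensities is largest, in independent noiseless rounds, again for real signals. For a fixed codebook they obtain the rate $n/m$ up to logarithms, for consistent estimators and for global minimizers of a softmax loss. In logistic and probit regression at noise level $\eta\le1$, the rate $\sqrt{\eta n/m}+n/m$ is known up to logarithms \cite{KG,HM,MM}. These results suggest the last two terms of our bound. In all of them, distinct observations come from independent measurements.

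\medskip
\noindent\textbf{Reusing Measurements.}
The maximum rank correlation estimator of Han \cite{Han} uses all pairwise comparisons to fit a linear index with an unknown monotone link; see \cite{FHLZ} for growing dimension. Kad\i o\u glu et al.\ \cite{KTDEI} estimate a linear score from $m$ random noisy comparisons among $N$ Gaussian items. Up to logarithms, they reach accuracy $\epsilon$ with $N$ of order $n/\epsilon^2$ and $m$ of order $nN/\epsilon^2$.

\section{Summary of Main Results and Techniques}\label{sec:sum}
\subsection{Three Sources of Error}
Theorem \ref{thm:main} bounds the error by three terms. The term $\frac p\lambda\sqrt{n/N}$ comes from the noise in the measurements, and further comparisons do not reduce it. The term $n/m$ comes from quantization alone. The term $\sqrt{pn/m}$ arises because, for small additive noise, only about $pm$ comparisons involve two intensities within the noise level of each other. Theorem \ref{thm:lower} shows that each term is needed.

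For disjoint pairs, Theorem \ref{thm:main} replaces \eqref{eq:MR} by
\begin{equation}\label{eq:pairs}
m\ge Cn\Big(\frac1{\lambda^2}+\frac p{\lambda^2\epsilon}+\frac1{\sqrt\epsilon}\Big)\quad\Longrightarrow\quad\dist(\hat x,x_0)^2\le\epsilon,
\end{equation}
with no additional hypothesis on $\theta$. A local version, Theorem \ref{thm:local}, gives the rate $n/m$ even under hard clipping and a constant fraction of random outliers. As in \cite{MR}, the signal is fixed before the measurements are drawn. We make no claim of uniformity over signals.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
&Bits&Signal and perturbation&Order of $\dist(\hat x,x_0)$\\\hline
\cite{MR}&disjoint pairs&complex, fixed $\lambda>0$&$(n\log n/m)^{1/4}$\\\hline
\cite{CY}, gradient descent&known threshold&real, none&$\frac nm\log^2\frac mn$ (uniform)\\\hline
\cite{CLLW}, consistent estimator&independent rounds&real, none&$\frac nm\log\frac mn$\\\hline
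Theorem \ref{thm:main}&any regular graph&complex, any $\lambda>0$&$\frac p\lambda\sqrt{\frac nN}+\sqrt{\frac{pn}m}+\frac nm$\\\hline
\end{tabular}
\caption{Error bounds for one-bit phase retrieval. The two middle rows concern different sensing models.}
\end{table}

\subsection{Localization on Close Calls}
The algorithm combines known ideas. Restricting to a shrinking margin comes from the learning of halfspaces \cite{BBZ,ABL}. Our update is an approximate Newton step for a rank correlation \cite{Han}, smoothed as in \cite{Hor}. Newton steps with decreasing bandwidths were used for the smoothed maximum score in \cite{CJLZ}.

The main work is in the analysis. Bits that share an intensity share its noise, and there may be of order $n^2$ bits but only $O(n)$ sensing vectors, reused at every iteration. We condition on the intensities and the noise. This fixes the bits and the graph of close calls, and leaves the components of the $a_i$ orthogonal to $x_0$ Gaussian. A bound through the maximal degree of that graph would lose a logarithm. We instead remove a small set of edges, after which the degrees are controlled at all scales at once. The Taylor remainder of an iteration is then dominated by a convex function of the iterate, which a net of constant precision controls. For the lower bound, we show that an intensity carries little Fisher information unless it takes part in a close call.

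\section{One-Bit Phase Retrieval on a Comparison Graph}\label{sec:main}
\subsection{Quantization and Recovery}
\begin{definition}[Comparison graph]
Let $G$ be a fixed simple $\Delta$-regular graph on $\{1,\dots,N\}$, with $\Delta\ge1$ and $m=N\Delta/2$ edges. The data are the vectors $a_i$ and the bits $y_{ij}$ for the edges $ij\in G$.
\end{definition}
The case $\Delta=1$ is the scheme of \cite{MR}, and $\Delta=N-1$ gives the full ranking of the $b_i$. All sums over edges below, including \eqref{eq:C}, are independent of how the edges are oriented.

For a unit vector $x$, let
\[
u_i(x)=1-e^{-|a_i^*x|^2},\qquad\psi_i(x)=(a_i^*x)\,e^{-|a_i^*x|^2}.
\]
Thus $u_i(x)$ is the predicted intensity, mapped to the uniform distribution on $[0,1]$. With the kernel $K(t)=(1-t^2)_+^2$ and a bandwidth $h\in(0,1]$, define
\begin{align*}
\hat C_h(x)&=\frac1m\sum_{ij\in G}y_{ij}\,K\Big(\frac{u_i(x)-u_j(x)}h\Big)\Big(e^{-|a_i^*x|^2}a_ia_i^*-e^{-|a_j^*x|^2}a_ja_j^*\Big),\\
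\Lambda_h(x)&=-\frac1{mh}\sum_{ij\in G}y_{ij}\,K'\Big(\frac{u_i(x)-u_j(x)}h\Big)\big(|\psi_i(x)|^2+|\psi_j(x)|^2\big).
\end{align*}
The matrix $\hat C_h(x)$ is a version of \eqref{eq:C} restricted to close calls. The number $\Lambda_h(x)$ measures how well $x$ predicts their outcomes. Algorithm \ref{alg} has two parameters, a threshold $\beta\in(0,1)$ and a large power of two $B$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Procedure{CloseCallPhase}{$a,y,G,\beta,B$}
\State $(\hat\lambda,x)\gets$ the largest eigenvalue of $\hat C$ and a corresponding unit eigenvector
\State \textbf{if} $\hat\lambda<\beta/2$ \textbf{then return} $x$
\State $h\gets1/B$
\While{$h\ge B^8n/m$ and $\Lambda_h(x)\ge\beta/2$}
\State $x\gets\hat C_h(x)x+\Lambda_h(x)x$
\State $x\gets x/\|x\|$, \quad $h\gets h/2$
\EndWhile
\State \textbf{return} $x$
\EndProcedure
\end{algorithmic}
\caption{CloseCallPhase}\label{alg}
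\end{algorithm}

\subsection{Geometric Intuition}
The following picture is heuristic. Each edge defines a quadric $|a_i^*x|=|a_j^*x|$, and its bit says on which side $x_0$ lies. Once $x$ is near $x_0$, distant quadrics say nothing new, but they still add variance to \eqref{eq:C}. About $mh$ edges are close calls at bandwidth $h$, and they involve at most $N$ sensing vectors. Their effective number is therefore
\begin{equation}\label{eq:k}
k_h=\frac{mh}{1+\Delta h},\qquad\text{that is,}\qquad\frac1{k_h}=\frac1{mh}+\frac2N .
\end{equation}
They locate $x_0$ to within $h\sqrt{n/k_h}$, provided that $k_h\gg n$ and that most of them are correct. Both conditions hold down to $h$ of order $p+n/m$, and this value of $h$ gives the three terms.

\subsection{Distorted and Noisy Measurements}
Write $U_i=u_i(x_0)=1-e^{-E_i}$ and $\psi_i=\sqrt{E_i}\,e^{-E_i}$. The analogue of $\lambda$ for close calls is
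\begin{equation}\label{eq:lh}
\lambda_h=\E\Lambda_h(x_0)=\frac1h\,\E\Big[y_{12}\sign(E_1-E_2)\,\Big|K'\Big(\frac{U_1-U_2}h\Big)\Big|\,(\psi_1^2+\psi_2^2)\Big].
\end{equation}

\begin{definition}[Resolution]
The resolution of $\theta$ at level $\beta$ is $\sigma=1$ if $\lambda<\beta$. Otherwise it is $\sigma=\sup\{h\in(0,1]:\lambda_h<\beta\}$, with $\sup\emptyset=0$.
\end{definition}

The next lemma, proved in Appendix \ref{app:models}, bounds these quantities.

\begin{lemma}[Observation models]\label{lem:models}\leavevmode
\begin{enumerate}
\item Any $\theta$: at level $\beta=1/20$ we have $\sigma\le50p$.
\item Noise: let $\theta(z)=z+\eta\nu$ with $\eta\ge0$ and $\E|\nu|\le1$, or let $\theta(z)\sim\mathrm{Poisson}(z/\eta^2)$ with $0<\eta\le1$. Then $p\le\min\{1,8\eta\}$ and $\lambda\ge c/(1+\eta)$.
\item Distortion and outliers: let $f$ be nondecreasing, and strictly increasing on a nonempty open interval $I\subset(0,\infty)$. Suppose that $\theta(z)=f(z)$ with probability $\gamma>0$, and that otherwise $\theta(z)$ is drawn from an arbitrary law not depending on $z$. Then $\sigma=0$ at some level $\beta>0$ that depends only on $\gamma$ and $I$.
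\end{enumerate}
\end{lemma}

\subsection{Main Results}
Let $\hat x$ denote the output of Algorithm \ref{alg}.

\begin{theorem}[One-bit recovery]\label{thm:main}
There are absolute constants $B$ and $C$ for which the following holds, with $\beta=1/20$. Let $x_0$ be a unit vector, $G$ a regular graph, and $\theta$ any perturbation with $\lambda>0$. If $N\ge Cn/\lambda^2$, then with probability at least $1-n^{-2}$,
\[
\dist(\hat x,x_0)\le C\Big(\frac p\lambda\sqrt{\frac nN}+\sqrt{\frac{pn}m}+\frac nm\Big).
\]
\end{theorem}

By Lemma \ref{lem:models}(1), this is a special case of the following statement.

\begin{theorem}[One-bit recovery, local form]\label{thm:local}
For every $\beta\in(0,1)$ there are $B=B(\beta)$ and $C_\beta$ with the following property. Let $x_0,G,\theta$ be as in Theorem \ref{thm:main}, and let $\sigma$ be the resolution of $\theta$ at level $\beta$. If $N\ge C_\beta n/\lambda^2$, then with probability at least $1-n^{-2}$,
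\[
\dist(\hat x,x_0)\le C_\beta\Big(\frac\sigma\lambda\sqrt{\frac nN}+\sqrt{\frac{\sigma n}m}+\frac nm\Big).
\]
\end{theorem}

Parts 2 and 3 of Lemma \ref{lem:models} give two corollaries. The first includes the exponential noise considered in \cite{MR}. It is unchanged if an unknown strictly increasing map is applied after the noise.

\begin{corollary}[Noise]\label{cor:noise}
In the models of Lemma \ref{lem:models}(2), if $N\ge C(1+\eta^2)n$, then with probability at least $1-n^{-2}$,
\[
\dist(\hat x,x_0)\le CR,\qquad\text{where}\quad R=\eta\sqrt{\frac nN}+\sqrt{\frac{\eta n}m}+\frac nm .
\]
\end{corollary}

\begin{corollary}[Distortion and outliers]
In the model of Lemma \ref{lem:models}(3), run Algorithm \ref{alg} with the level $\beta$ given there. If $N\ge C_\beta n$, then $\dist(\hat x,x_0)\le C_\beta n/m$ with probability at least $1-n^{-2}$. This covers hard clipping, $f(z)=\min\{z,z_{\max}\}$, together with any fixed fraction $1-\gamma<1$ of random outliers.
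\end{corollary}

For Gaussian noise, Corollary \ref{cor:noise} is optimal in all four parameters $n,N,m,\eta$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $G$ be any simple graph with $N$ vertices and $m\ge1$ edges, and let $\theta(z)=z+\eta\nu$ with $\nu\sim\mathcal N(0,1)$ and $\eta\ge0$. For every estimator $\tilde x$, even one that knows $\eta$, there is a unit vector $x_0$ such that
\[
\PP\big(\dist(\tilde x,x_0)\ge c\min\{1,R\}\big)\ge1/3 .
\]
With $\eta\sqrt{n/N}$ in place of $R$, the same holds for estimators that observe $b_1,\dots,b_N$.
\end{theorem}

\begin{remark}[When quantization costs only a constant]
Consider Gaussian noise with $0<\eta\le1$, and let $N\ge Cn$. The optimal error has order $R$, and the ratio of the second term of $R$ to the first is $\sqrt{2/(\eta\Delta)}$. If $\Delta\ge1/\eta$, then $R\le C\eta\sqrt{n/N}$, so Algorithm \ref{alg} matches the lower bound for unquantized intensities. If $\Delta\ll1/\eta$, no estimator does. Disjoint pairs lose a factor of order at least $\eta^{-1/2}$ against this bound.
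\end{remark}

\begin{remark}[The power of $\lambda$]\label{rem:lambda}
For Gaussian noise with $\eta\ge1$ we have $\lambda\ge c/\eta$. So the condition in \eqref{eq:MR} is met by some $m\le C\eta\,\epsilon^{-2}n\log n$. When $\eta\gg\epsilon^{-2}\log n$, Theorem \ref{thm:lower} shows that with this many pairs every estimator has constant error with probability at least $1/3$. Hence \eqref{eq:MR} cannot hold for all $\theta$ with an absolute constant, and the factor $\lambda^{-2}$ in Theorem \ref{thm:main} and \eqref{eq:pairs} is necessary.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
Multiplying each $a_i$ by a scalar of modulus one changes neither the bits nor the algorithm. For the upper bounds we may therefore assume that
\begin{equation}\label{eq:split}
a_i=\sqrt{E_i}\,x_0+w_i,
\end{equation}
where the $w_i$ are i.i.d.\ standard complex Gaussian vectors in $x_0^\perp$, independent of $\omega=(\omega_1,\dots,\omega_N)$. Then $\psi_i(x_0)=\psi_i$. The bits are functions of $\omega$ alone.

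\subsection{Correctness and Concentration}
We state three propositions, which are proved in Appendix \ref{app:upper}. The first concerns the starting point.

\begin{proposition}[Initialization]\label{prop:init}
Let $n\le\ell\le N$. With probability at least $1-2e^{-\ell}$ we have $\|\hat C-\lambda x_0x_0^*\|\le C\sqrt{\ell/N}$.
\end{proposition}

The second involves only $\omega$. Let $d_i(t)$ be the number of neighbors $j$ of $i$ with $|U_i-U_j|\le t$. Fix $h_{\min}\in(0,1]$ with $k_{h_{\min}}\ge1$, and let $\mathcal T$ be the set of powers of $1/2$ in $[h_{\min},1]$.

\begin{proposition}[The graph of close calls]\label{prop:graph}
Let $\beta\in(0,1)$. With probability at least $1-C\beta^{-6}\sum_{t\in\mathcal T}k_t^{-3}$, every $t\in\mathcal T$ satisfies $|\Lambda_t(x_0)-\lambda_t|\le\beta/4$ and
\begin{equation}\label{eq:good}
\sum_id_i(t)\le5mt,\qquad\sum_i\big(d_i(t)-2\Delta t\big)_+^8\le Cmt(1+\Delta t)^4 .
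\end{equation}
\end{proposition}

The third describes one iteration. It is uniform in $x$, so the iterations need no fresh measurements.

\begin{proposition}[One iteration]\label{prop:step}
Fix $\omega$ such that \eqref{eq:good} holds for all $t\in\mathcal T$. Let $h\in\mathcal T$, $0<r\le h/2$ and $\ell\ge n$, and suppose that $\eps=\sqrt{\ell/k_h}\le1/4$. With probability at least $1-Ce^{-\ell}$ over the $w_i$, every unit vector $x$ with $\|Px\|\le r$ satisfies
\begin{align}
\big\|P\hat C_h(x)x+\Lambda_h(x_0)Px\big\|&\le C\eps h+C\big(\sqrt\eps+h+r/h\big)r,\label{eq:step1}\\
|\Lambda_h(x)-\Lambda_h(x_0)|&\le C(\eps+r/h).\label{eq:step2}
\end{align}
\end{proposition}

We also need a deterministic bound, valid for all unit $x$:
\begin{equation}\label{eq:radial}
|x^*\hat C_h(x)x|\le\sqrt h .
\end{equation}
To see it, put $\varphi(s)=s\log(1/s)$, so that $|a_i^*x|^2e^{-|a_i^*x|^2}=\varphi(1-u_i(x))$. Since $\int_0^1(\varphi')^2=1$, the Cauchy--Schwarz inequality gives $|\varphi(s)-\varphi(s')|\le|s-s'|^{1/2}$. Only edges with $|u_i(x)-u_j(x)|\le h$ contribute, and \eqref{eq:radial} follows.

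\subsection{Error Reduction: Proof of Theorem \ref{thm:local}}
We choose $B$ large in terms of $\beta$, and then $C_\beta\ge2B^9$ large in terms of $B$. Since $\lambda\le1$, we have $2m\ge N\ge C_\beta n$.

\medskip
\noindent\textbf{The schedule.}
Put $h_j=2^{-j}/B$ and $h_{\min}=B^8n/m\le h_0$. Let $J$ be the first index with $h_J<h_{\min}$, so that $1\le J\le2\log_2N$. Let $j_*$ be the first $j$ such that $h_j\le\sigma$ or $j=J$. Then $h_{j_*}\le\sigma+h_{\min}$, and $\lambda_{h_j}\ge\beta$ for $j<j_*$. For $0\le j\le J$ define the deterministic numbers
\[
\ell_j=Bn+\min\{|j-j_*|,\,J-j\},\qquad\eps_j=\sqrt{\ell_j/k_{h_j}},\qquad r_j=B^2\eps_jh_j .
\]
For $j<J$ we have $mh_j\ge2^{J-j-1}B^8n$. By \eqref{eq:k},
\begin{equation}\label{eq:small}
\eps_j^2\le\frac{Bn+J-j}{2^{J-j-1}B^8n}+\frac{2(Bn+2\log_2N)}N\le B^{-6},\qquad\text{so}\qquad\frac{r_j}{h_j}\le\frac1B .
\end{equation}
Also $r_j^2=B^4\ell_j(h_j/m+2h_j^2/N)$. It follows that $r_0\ge B\sqrt{Bn/N}$ and $r_{j+1}\ge r_j/3$. For $j_*\le j\le J$ it gives
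\begin{equation}\label{eq:final}
r_j^2\le B^4\,\frac{Bn+j-j_*}{2^{j-j_*}}\Big(\frac{h_{j_*}}m+\frac{2h_{j_*}^2}N\Big)\le C_\beta\Big(\frac{\sigma^2n}N+\frac{\sigma n}m+\frac{n^2}{m^2}\Big).
\end{equation}

\noindent\textbf{The good event.}
Apply Proposition \ref{prop:init} with $\ell=Bn$, Proposition \ref{prop:graph}, and Proposition \ref{prop:step} with $(h_j,r_j,\ell_j)$ for each $j<J$. The sequence $\ell_j$ takes each value at most three times, so $\sum_je^{-\ell_j}\le Ce^{-Bn}$. By \eqref{eq:k},
\[
\sum_{t\in\mathcal T}k_t^{-3}\le C(B^8n)^{-3}+CN^{-3}\log N\le CB^{-18}n^{-2}.
\]
So for large $B$ all the conclusions hold together with probability at least $1-n^{-2}/2$. We work on this event.

\medskip
\noindent\textbf{The starting point.}
We have $\|\hat C-\lambda x_0x_0^*\|\le C\sqrt{Bn/N}\le\lambda/4$. The leading eigenvector $x^{(0)}$ satisfies $\hat\lambda Px^{(0)}=P(\hat C-\lambda x_0x_0^*)x^{(0)}$. Hence
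\begin{equation}\label{eq:start}
\hat\lambda\ge\lambda/2,\qquad\|Px^{(0)}\|\le C\hat\lambda^{-1}\sqrt{Bn/N}.
\end{equation}
If $\hat\lambda<\beta/2$, then $\lambda<\beta$ and $\sigma=1$, so \eqref{eq:start} proves the theorem. Otherwise \eqref{eq:start} gives $\|Px^{(0)}\|\le r_0$.

\medskip
\noindent\textbf{The iterations.}
Suppose that the algorithm reaches bandwidth $h=h_j$, with $j<J$, holding a vector $x$ with $\|Px\|\le r_j$. By \eqref{eq:step2} and \eqref{eq:small},
\[
|\Lambda_h(x)-\Lambda_h(x_0)|\le C/B\le\beta/4 .
\]
If $j<j_*$, this gives $\Lambda_h(x)\ge\lambda_h-\beta/2\ge\beta/2$, so the algorithm does not stop.

Whether or not $j<j_*$, suppose that the algorithm performs the update $x'=\hat C_h(x)x+\Lambda_h(x)x$. Then $\|x'\|\ge|x^*x'|\ge\beta/2-\sqrt h\ge\beta/4$ by \eqref{eq:radial}. By \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:small}, $\|Px'\|\le Cr_j/B$. Therefore
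\[
\frac{\|Px'\|}{\|x'\|}\le\frac{Cr_j}{\beta B}\le\frac{r_j}3\le r_{j+1}.
\]
By induction, the algorithm stops at some index $j\in[j_*,J]$ with $\|P\hat x\|\le r_j$. The theorem follows from \eqref{eq:final} and $\lambda\le1$.\qed

\section{Computational Aspects}\label{sec:comp}
No $n\times n$ matrix has to be formed. An iteration computes the $N$ numbers $a_i^*x$, passes once over the edges to obtain $\Lambda_h(x)$ and one coefficient per vertex, and forms a linear combination of the $a_i$. This takes $O(Nn+m)$ operations, and there are at most $2\log_2N$ iterations.

The starting point can be found by the power method, as in \cite{MR}. On the good event, all other eigenvalues of $\hat C$ have modulus at most $\hat\lambda/3$. A uniformly random unit vector has overlap at least $N^{-2}$ with the leading eigenvector, except with probability $N^{-3}\le n^{-2}/2$. So $O(\log N)$ products give the eigenpair to relative accuracy $1/N$. This preserves \eqref{eq:start}, which is all that the proof uses.

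The total cost is $O((Nn+m)\log N)$ operations, for an input of size $Nn+m$. We have not optimized the constants, and the value of $B$ given by the proof is not meant for practical use.

\appendix
\section{One-Bit Phase Retrieval: Upper Bounds}\label{app:upper}
\subsection{Proofs of Propositions \ref{prop:init}, \ref{prop:graph} and \ref{prop:step}}
The facts (T1)--(T2) and Lemmas \ref{lem:stars} and \ref{lem:env} used here are in Section \ref{app:tools}.

\begin{proof}[Proof of Proposition \ref{prop:init}]
By \eqref{eq:split}, $\E[a_ia_i^*\mid\omega]=E_ix_0x_0^*+P$. So each summand of \eqref{eq:C} has mean $\lambda x_0x_0^*$, as shown in \cite{MR}. Fix a unit vector $x$. For $e=ij$ let
\[
X_e=y_{ij}\big(|a_i^*x|^2-|a_j^*x|^2\big)-\lambda|x_0^*x|^2 .
\]
This variable is centered and sub-exponential, so $\E e^{\mu X_e}\le e^{C\mu^2}$ for $|\mu|\le c$. Following \cite{Jan04}, color the edges greedily to split $G$ into $2\Delta$ matchings. Within a matching the $X_e$ are independent. H\"older's inequality then gives
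\[
\E\exp\Big(\mu\sum_eX_e\Big)\le\exp(C\Delta m\mu^2)\qquad\text{for }|\mu|\le c/\Delta .
\]
As $m/\Delta=N/2$, we get $\PP(|\sum_eX_e|>ms)\le2\exp(-cN\min\{s^2,s\})$. Take $s=C\sqrt{\ell/N}$ and a union bound over the $1/4$-net in (T1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Fix $t\in\mathcal T$, and recall that $k_t(1+\Delta t)=mt$. We apply Lemma \ref{lem:stars} three times.

First take $q=1$ and $f(\omega_i,\omega_j)=\one\{|U_i-U_j|\le t\}$. Then $X=\sum_id_i(t)$ has mean at most $4mt$. The choice $\delta=1$ gives the first bound in \eqref{eq:good}.

Next take $q=8$, and subtract from this $f$ its conditional mean given $\omega_i$, which is at most $2t$. The new $f$ is centered, so $s=5$. The second sum in \eqref{eq:good} is at most $X$, and $\delta=1$ gives $X\le Cmt(1+\Delta t)^4$.

Finally take $q=1$ and $f(\omega_i,\omega_j)=-y_{ij}K'((U_i-U_j)/t)\psi_i^2$. Since $|K'|\le2$ and $\psi_i^2\le1/4$, we have $|f|\le\one\{|U_i-U_j|\le t\}$. Here $X=mt\Lambda_t(x_0)$, and we choose $\delta=\beta/4$.

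The three failure probabilities sum to at most $C\beta^{-6}k_t^{-3}$. Now sum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Write $k=k_h$ and $\tau=1+\Delta h$, so that $\tau/h=m/k$ and $\ell=\eps^2k$. For $e=ij$ put
\[
y_e=y_{ij},\qquad D_e=U_i-U_j,\qquad D_e(x)=u_i(x)-u_j(x),\qquad\xi_e=\psi_iw_i-\psi_jw_j .
\]
The claims are invariant under a change of the global phase of $x$. So let $x=\alpha x_0+v$ with $v\perp x_0$, $\|v\|\le r$ and $\alpha=\sqrt{1-\|v\|^2}$. Then
\begin{equation}\label{eq:PS}
P\hat C_h(x)x=\frac1m\sum_{e=ij}y_eK\big(D_e(x)/h\big)\big(\psi_i(x)w_i-\psi_j(x)w_j\big).
\end{equation}
Each of the probabilistic bounds below holds for all such $v$ at once, with probability at least $1-Ce^{-\ell}$.

\medskip
\noindent\textbf{Removing crowded edges.}
Let $t\in\mathcal T$ with $t\ge h$, and let $M\ge4$. Note that $1+\Delta t\le\tau t/h$. If $d_i(t)>M\tau t/h$, then $d_i(t)\le2(d_i(t)-2\Delta t)_+$. So \eqref{eq:good} gives
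\begin{equation}\label{eq:crowd}
\sum_{i:\,d_i(t)>M\tau t/h}d_i(t)^2\le\frac{Cmt(\tau t/h)^4}{(M\tau t/h)^6}\le\frac{Cmh}{M^6}\cdot\frac ht .
\end{equation}
Taking $M=4$ and $t=h$, and using $\sum_id_i(h)\le5mh$ for the other vertices, we get
\begin{equation}\label{eq:sq}
\sum_id_i(h)^2\le Cmh\tau .
\end{equation}

Now take $M=1/\eps$. Call $i$ crowded at scale $t$ if $d_i(t)>L_t:=\tau t/(\eps h)$, and let $\Sigma_t$ be the left side of \eqref{eq:crowd}. Let $F_t$ be the set of edges with $|D_e|\le t$ that have an endpoint crowded at scale $t$. Then $|F_t|\le\Sigma_t/L_t$. The squared degrees in $F_t$ sum to at most $\Sigma_t+2L_t|F_t|\le3\Sigma_t$, where the two terms account for crowded and uncrowded vertices.

Let $F$ be the union of these sets $F_t$, and let $f_i$ be the degree of $i$ in $F$. The triangle inequality and a geometric summation over $t$ give
\begin{equation}\label{eq:F}
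\sum_if_i=2|F|\le C\eps mh,\qquad\Big(\sum_if_i^2\Big)^{1/2}\le C\sqrt{mh}.
\end{equation}
Let $G'=G\setminus F$, and define $d_i'(t)$ as $d_i(t)$ but in $G'$. By construction $d_i'(t)\le L_t$ for $t\in\mathcal T$ with $t\ge h$. Rounding up to a power of $1/2$, and using $|D_e|\le1$ when $t>1$, we obtain
\begin{equation}\label{eq:reg}
d_i'(t)\le\frac{2mt}{\eps k},\qquad\sum_id_i'(t)\le10mt\qquad\text{for all real }t\ge h .
\end{equation}

\noindent\textbf{Bounding the contribution of $F$.}
The edges of $F$ contribute to \eqref{eq:PS} a vector of norm at most $m^{-1}\sup_{\|v'\|\le1}\sum_if_i|w_i^*v'|$. The sum is convex in $v'$, and for fixed $v'$ its terms are independent and sub-Gaussian. By (T1), Hoeffding's inequality and \eqref{eq:F}, this norm is at most
\begin{equation}\label{eq:A}
\frac Cm\big(\eps mh+\sqrt{\ell mh}\big)\le C\eps h,
\end{equation}
where we used $\ell=\eps^2k\le\eps^2mh$.

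\medskip
\noindent\textbf{Bounding the constant and linear terms.}
Write the contribution of $G'$ to \eqref{eq:PS} as $S+Hv+\mathcal R(v)$, where
\[
S=\frac1m\sum_{e\in G'}y_eK(D_e/h)\,\xi_e,\qquad Hv=\frac2{mh}\sum_{e\in G'}y_eK'(D_e/h)\re(\xi_e^*v)\,\xi_e .
\]
We have $S=m^{-1}\sum_ic_iw_i$ with fixed coefficients $|c_i|\le d_i(h)$. By \eqref{eq:sq} and (T2),
\begin{equation}\label{eq:B}
\|S\|\le Cm^{-1}\sqrt{\ell mh\tau}=C\eps h .
\end{equation}

The map $H$ is real-linear and symmetric on $x_0^\perp\cong\R^{2n-2}$. Fix a unit vector $v\in x_0^\perp$. The variables $\zeta_i=\sqrt2\re(w_i^*v)$ are i.i.d.\ standard normal, and
\[
\re(v^*Hv)=\frac1{mh}\sum_{e=ij\in G'}y_eK'(D_e/h)(\psi_i\zeta_i-\psi_j\zeta_j)^2=\zeta^\top Q\zeta
\]
for a fixed symmetric matrix $Q$ that does not depend on $v$. The absolute values in row $i$ of $Q$ sum to at most $Cd_i'(h)/(mh)$. By \eqref{eq:reg}, both $\|Q\|$ and $\|Q\|_F^2$ are at most $C/(\eps k)=C\eps/\ell$. The trace of $Q$ is the contribution of $G'$ to $-\Lambda_h(x_0)$, so $|\Tr Q+\Lambda_h(x_0)|\le C|F|/(mh)\le C\eps$. By (T2) and a union bound over the $1/4$-net in (T1),
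\begin{equation}\label{eq:H}
\|H+\Lambda_h(x_0)I\|\le C\sqrt\eps .
\end{equation}

\noindent\textbf{Bounding the remainder on one edge.}
We have $a_i^*x=\alpha\sqrt{E_i}+w_i^*v$, with $\alpha\ge1/2$ and $1-\alpha\le r^2$. The functions $1-e^{-|z|^2}$ and $ze^{-|z|^2}$ on $\CC\cong\R^2$ are bounded, together with their first and second derivatives. Evaluated at $z=\alpha\sqrt{E_i}$, they are also Lipschitz in $\alpha\in[1/2,1]$, uniformly in $E_i$. With $Z_e=\max\{r,|w_i^*v|,|w_j^*v|\}$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
|D_e(x)-D_e|\le C_1Z_e,\qquad|D_e(x)-D_e-2\re(\xi_e^*v)|\le CZ_e^2,\\
|\psi_i(x)-\psi_i|+|\psi_j(x)-\psi_j|\le C\min\{1,Z_e\},
\end{gathered}
\end{equation}
for an absolute constant $C_1$. The term of $m\mathcal R(v)$ belonging to $e$ is $y_e$ times
\[
R_e\,\xi_e+K(D_e(x)/h)\big[(\psi_i(x)-\psi_i)w_i-(\psi_j(x)-\psi_j)w_j\big],
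\]
where
\[
R_e=K(D_e(x)/h)-K(D_e/h)-\frac2hK'(D_e/h)\re(\xi_e^*v).
\]
The whole term vanishes if $|D_e|>h+C_1Z_e$. If $Z_e\le h$, then $|R_e|\le CZ_e^2/h^2$, because $K'$ is Lipschitz. If $Z_e>h$, then $|R_e|\le1+C(Z_e/h)\one\{|D_e|\le h\}$. Define two nondecreasing functions of $s\ge0$:
\begin{align*}
\rho_e(s)&=\min\{1,s+s^2/h^2\}\,\one\{|D_e|\le h+C_1s\}+\frac sh\,\one\{|D_e|\le h<s\},\\
\tilde\rho_e(s)&=\min\{1,s/h\}\,\one\{|D_e|\le h+C_1s\}.
\end{align*}
Let $v'\in x_0^\perp$ have norm $r$, and put $Y_e=\max\{Z_e,|w_i^*v'|,|w_j^*v'|\}$. The bounds above show that
\begin{equation}\label{eq:R1}
|v'^*\mathcal R(v)|\le\frac Cm\sum_{e\in G'}Y_e\,\rho_e(Y_e).
\end{equation}
Similarly, by \eqref{eq:taylor}, the term of $mh\Lambda_h$ belonging to $e$ changes by at most $C\tilde\rho_e(Z_e)\le C$ between $x_0$ and $x$. Since $Y_e\ge Z_e\ge r$,
\begin{equation}\label{eq:R2}
|\Lambda_h(x)-\Lambda_h(x_0)|\le\frac{C|F|}{mh}+\frac C{mhr}\sum_{e\in G'}Y_e\,\tilde\rho_e(Y_e).
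\end{equation}

\noindent\textbf{From edges to vertices.}
Let $\rho_i$ and $\tilde\rho_i$ be the sums of $\rho_e$ and $\tilde\rho_e$ over the edges of $G'$ at $i$. Treating $s\le h$ and $s>h$ separately, one checks that
\[
(h+s)\min\{1,s+s^2/h^2\}+s\one\{s>h\}\le4\min\{s,\,hs+s^2/h\},\qquad(h+s)\min\{1,s/h\}\le2s .
\]
Together with \eqref{eq:reg}, this gives
\[
\rho_i(s)+\tilde\rho_i(s)\le\frac{Cm}{\eps k}\,s,\qquad\sum_i\rho_i(s)\le Cm\Big(hs+\frac{s^2}h\Big),\qquad\sum_i\tilde\rho_i(s)\le Cms .
\]
The number $Y_e$ equals one of $r,|w_i^*v|,|w_j^*v|,|w_i^*v'|,|w_j^*v'|$. Hence
\[
\sum_{e\in G'}Y_e\rho_e(Y_e)\le r\sum_i\rho_i(r)+2\sup_{\|v''\|\le r}\sum_i|w_i^*v''|\,\rho_i(|w_i^*v''|),
\]
and likewise for $\tilde\rho$. Apply Lemma \ref{lem:env} with $L=Cm/(\eps k)$, so that $L\ell=Cm\eps$. For all $v$ and $v'$ we get
\begin{equation}\label{eq:R3}
\sum_{e\in G'}Y_e\rho_e(Y_e)\le Cmr^2\Big(h+\frac rh+\eps\Big),\qquad\sum_{e\in G'}Y_e\tilde\rho_e(Y_e)\le Cmr^2 .
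\end{equation}

\noindent\textbf{Conclusion.}
By \eqref{eq:R1} and \eqref{eq:R3}, $\|\mathcal R(v)\|\le Cr(h+r/h+\eps)$. Combining this with \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:H} proves \eqref{eq:step1}. The bound \eqref{eq:step2} follows from \eqref{eq:F}, \eqref{eq:R2} and \eqref{eq:R3}.
\end{proof}

\subsection{Technical Tools}\label{app:tools}
We use two standard facts; see \cite{Ver}.
\begin{itemize}
\item[(T1)] The unit sphere of $\R^D$ has a $1/4$-net of size at most $9^D$. The norm of a symmetric operator is at most twice the largest modulus of its quadratic form on this net. The sphere also has a $1/2$-net $\mathcal M$ of size at most $5^D$, and the unit ball lies in the convex hull of $2\mathcal M$.
\item[(T2)] If $\zeta$ is a standard Gaussian vector, $Q$ is symmetric and $s>0$, then $|\zeta^\top Q\zeta-\Tr Q|\le C(\|Q\|_F\sqrt s+\|Q\|s)$ with probability at least $1-2e^{-s}$.
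\end{itemize}

The first lemma uses the cumulant method for dependency graphs \cite{Jan88}. We write $j\sim i$ for adjacency in $G$.

\begin{lemma}[Sums over stars]\label{lem:stars}
Let $0<t\le1$ with $k_t\ge1$, and put $\tau=1+\Delta t$. Suppose that $|f|\le1$, and that $\E|f(z,\omega_1)|\le4t$ and $\E|f(\omega_1,z)|\le4t$ for all $z$. For an integer $1\le q\le8$, let
\[
X=\sum_i\Big(\sum_{j\sim i}f(\omega_i,\omega_j)\Big)^q .
\]
Then, with $s=q$ and for all $\delta>0$,
\[
|\E X|\le Ck_t\tau^s,\qquad\PP\big(|X-\E X|>\delta k_t\tau^s\big)\le C\delta^{-6}k_t^{-3}.
\]
If $f$ is centered, meaning that $\E f(z,\omega_1)=0$ for all $z$, the same holds with $s=q/2+1$.
\end{lemma}

\begin{proof}
Expand $X$ as a sum of products $\prod_{l=1}^qf(\omega_i,\omega_{j_l})$, indexed by stars $(i;j_1,\dots,j_q)$ whose leaves need not be distinct. For $1\le a\le6$, the $a$-th cumulant $\kappa_a$ of $X$ is the sum of the joint cumulants of these products over all $a$-tuples of stars. By independence, a joint cumulant vanishes unless the union of the stars is connected.

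Suppose that the union is connected and has $V\ge2$ vertices. The joint cumulant is a linear combination, with bounded coefficients, of terms indexed by the partitions of the $a$ stars. Each term is a product of one moment per block. In a block, keep only the factors of a spanning forest, bound the others by $1$, and integrate out one leaf at a time. This bounds the moment by $\min\{1,4t\}$ raised to the number of edges of the forest. Together the forests connect all $V$ vertices, so they have at least $V-1$ edges. The joint cumulant is therefore at most $Ct^{V-1}$ in modulus.

There are at most $CN\Delta^{V-1}$ such tuples. Since $N\Delta t=2k_t\tau$, they contribute at most $CN(\Delta t)^{V-1}\le Ck_t\tau^{V-1}$.

We always have $V-1\le aq$. If $f$ is centered, every term vanishes when some vertex that is not a center occupies exactly one of the $aq$ leaf positions. So in that case only $V\le a+aq/2$ contributes. In both cases $|\kappa_a|\le Ck_t\tau^{as}$. For $a=1$ this is the first claim. Since $k_t\ge1$,
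\[
\E(X-\E X)^6=\kappa_6+15\kappa_4\kappa_2+10\kappa_3^2+15\kappa_2^3\le Ck_t^3\tau^{6s},
\]
and Markov's inequality gives the second.
\end{proof}

\begin{lemma}[Convex envelope]\label{lem:env}
Let $\rho_1,\dots,\rho_N:[0,\infty)\to[0,\infty)$ be fixed nondecreasing functions with $\rho_i(s)\le Ls$ and $\sum_i\rho_i(s)\le A_1s+A_2s^2$, where $L>0$ and $A_1,A_2\ge0$. Let $r>0$ and $\ell\ge n$. With probability at least $1-e^{-\ell}$,
\[
\sup_{v\perp x_0,\ \|v\|\le r}\ \sum_i|w_i^*v|\,\rho_i(|w_i^*v|)\le Cr^2(A_1+A_2r+L\ell).
\]
\end{lemma}

\begin{proof}
The function $\Phi_i(s)=\int_0^{2s}\rho_i$ is convex and nondecreasing, and $s\rho_i(s)\le\Phi_i(s)\le2Ls^2$. So $\Phi(v)=\sum_i\Phi_i(|w_i^*v|)$ is convex. By (T1), it suffices to bound $\Phi$ at $5^{2n}$ or fewer fixed points of norm $2r$.

At such a point, the $|w_i^*v|$ are independent copies of $2r\sqrt W$, with $W$ standard exponential. Put $\mu=1/(16Lr^2)$, so that $\mu\Phi_i(2r\sqrt W)\le W/2$. The inequality $e^z\le1+ze^z$ gives
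\[
\log\E e^{\mu\Phi(v)}\le\mu\,\E\Big[e^{W/2}\sum_i\Phi_i(2r\sqrt W)\Big]\le C\mu(A_1r^2+A_2r^3).
\]
Thus $\Phi(v)\le C(A_1r^2+A_2r^3)+5\ell/\mu$, except with probability $e^{-5\ell}$. A union bound completes the proof.
\end{proof}

\section{The Lower Bound}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $D=n-1$. It suffices to treat the last term of $R$ and the first two terms separately.

\medskip
\noindent\textbf{The term $n/m$.}
We count cells, as in \cite{JLBB,CY}. Let $x_0=x(v)=(1,v)/\sqrt{1+\|v\|^2}$, with $v$ uniform in the unit ball of $\R^D$. These vectors have nonnegative inner products, so $\dist(x(v),x(v'))=\|x(v)-x(v')\|\ge c\|v-v'\|$.

Condition on the $a_i$, the $\nu_i$ and any randomness of the estimator. After multiplication by $1+\|v\|^2$, each difference $b_i-b_j$ is a real polynomial in $v$ of degree at most two. Ties have probability zero. By Warren's theorem \cite{War}, $m\ge D$ such polynomials realize at most $(8em/D)^D$ sign vectors in $\{\pm1\}^m$. If $m<D$ there are at most $2^D$.

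For each sign vector, the set of $v$ for which $x(v)$ is within $\delta$ of the resulting estimate has diameter at most $C\delta$, hence probability at most $(C\delta)^D$. So the error is below $\delta$ with probability at most $(C\delta\max\{1,m/D\})^D$. This is at most $1/2$ for $\delta=c\min\{1,n/m\}$.

\medskip
\noindent\textbf{Bounding the Fisher information.}
Let $\eta>0$. Move the signal $x$ at unit speed along a great circle of real unit vectors, so that $x^*\dot x=0$. Put $\mu_i=|a_i^*x|^2$. Given the sensing vectors, the probability of a bit string $y$ is the $\mathcal N(\mu,\eta^2I_N)$ measure of a fixed subset of $\R^N$. Differentiating under the integral shows that the score is
\[
T=\frac1\eta\sum_i\dot\mu_i\bar\nu_i,\qquad\bar\nu_i=\E[\nu_i\mid\mu,y],\qquad\dot\mu_i=2\re\big(\overline{a_i^*x}\;a_i^*\dot x\big).
\]
The bits are functions of $(\mu,\nu)$. Given $(\mu,\nu)$, the $\dot\mu_i$ are independent $\mathcal N(0,2\mu_i)$ variables. Hence
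\begin{equation}\label{eq:fisher}
\E T^2=\frac2{\eta^2}\sum_i\E[\mu_i\bar\nu_i^2].
\end{equation}

Fix $i$. By Jensen's inequality, $\E[\mu_i\bar\nu_i^2]$ can only increase if we also condition on all $\nu_j$ with $j\ne i$ in the definition of $\bar\nu_i$. Given these and $\mu$, the bits reveal only the interval containing $\nu_i$ in the partition of $\R$ by the points
\[
t_j=\nu_j+(\mu_j-\mu_i)/\eta,\qquad j\sim i .
\]
Let $t=\min_j|t_j|$, with $t=\infty$ if $i$ is isolated. The interval $(-t,t)$ lies in one cell of the partition. By symmetry, $\nu_i\one\{|\nu_i|<t\}$ has mean zero on every cell. So the conditional mean of $\nu_i$ given its cell has second moment at most
\[
\E_{\nu_i}\big[\nu_i^2\one\{|\nu_i|\ge t\}\big]\le\min\Big\{1,\ C\sum_{j\sim i}e^{-t_j^2/4}\Big\}.
\]
Given $\mu_i$, each $t_j$ has density at most $\eta$, because $\mu_j$ is standard exponential. Therefore $\E[\mu_i\bar\nu_i^2]\le\min\{1,C\eta\deg(i)\}$, and \eqref{eq:fisher} gives
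\[
\E T^2\le\mathcal I:=C\min\{N/\eta^2,\ m/\eta\}.
\]
If the $b_i$ are observed, then \eqref{eq:fisher} holds with $\bar\nu_i=\nu_i$, and we take $\mathcal I=2N/\eta^2$. In both cases, integrating $\frac12\E|T|$ along an arc of length $s$ shows that the laws of the data at its endpoints are within $s\sqrt{\mathcal I}/2$ in total variation.

\medskip
\noindent\textbf{The first two terms.}
We use Assouad's method \cite{Tsy}. For $z\in\{\pm1\}^D$ let
\[
x_z=\big(\sqrt{1-D\delta^2},\ \delta z\big),\qquad\delta=\tfrac1{20}\min\{D^{-1/2},\mathcal I^{-1/2}\}.
\]
Then $\dist(x_z,x_{z'})=2\delta\sqrt{d_H(z,z')}$, where $d_H$ is the Hamming distance. Neighboring points are joined by an arc of length at most $\pi\delta$, so their laws are within $1/10$ in total variation.

Let $z$ be uniform, and let $x_{\tilde z}$ be a point of the family nearest to $\tilde x$. Each coordinate of $\tilde z$ is wrong with probability at least $0.45$. Since $d_H\le D$, it follows that $d_H(\tilde z,z)\ge D/10$ with probability at least $0.35$. On that event,
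\[
\dist(\tilde x,x_z)\ge\tfrac12\dist(x_{\tilde z},x_z)\ge\delta\sqrt{D/10}\ge c\min\big\{1,\sqrt{n/\mathcal I}\big\}.
\]
For one-bit data, $\sqrt{n/\mathcal I}\ge c(\eta\sqrt{n/N}+\sqrt{\eta n/m})$. For unquantized data, $\sqrt{n/\mathcal I}\ge c\eta\sqrt{n/N}$.
\end{proof}

\section{Observation Models}\label{app:models}
\begin{proof}[Proof of Lemma \ref{lem:models}]
For $u\in[0,1]$ and $h\le1$, one of the intervals $[u-h/2,u]$ and $[u,u+h/2]$ lies in $[0,1]$. Hence
\begin{equation}\label{eq:ker}
\frac1h\,\E\Big|K'\Big(\frac{u-U_2}h\Big)\Big|\ge1-K(1/2)=\frac7{16}.
\end{equation}

\noindent\textit{1. Any $\theta$.} We have $\E\psi_1^2=\int_0^\infty ze^{-3z}dz=1/9$. If all bits were correct, \eqref{eq:lh} and \eqref{eq:ker} would give $\lambda_h\ge7/72$. Since $|K'|(\psi_1^2+\psi_2^2)\le1$, wrong bits lower $\lambda_h$ by at most $2p/h$. So $\lambda_h>1/20$ whenever $h\ge50p$. This proves the claim if $\lambda\ge1/20$. Otherwise, the Cauchy--Schwarz inequality gives
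\[
\tfrac{19}{20}<1-\lambda=\E\big[(\sign(E_1-E_2)-y_{12})(E_1-E_2)\big]\le\sqrt{8p},
\]
so that $50p>1=\sigma$.

\medskip
\noindent\textit{2. Noise.} For additive noise, put $V=\nu_1-\nu_2$. A wrong bit requires $|E_1-E_2|\le\eta|V|$, so $p\le\eta\E|V|\le2\eta$. Since $V$ is symmetric,
\[
\lambda\ge\E\big[|E_1-E_2|\,\one\{\eta|V|<|E_1-E_2|\}\big]\ge e^{-1}\,\PP(\eta|V|<1).
\]
The interval $[-2,2]$ carries at least half of the law of $\nu$. Split it into $\lfloor4\eta\rfloor+1$ equal parts. By the Cauchy--Schwarz inequality, $\nu_1$ and $\nu_2$ fall in the same part with probability at least $1/(16\eta+4)$, and then $\eta|V|<1$.

For Poisson noise, put $V_i=\eta^2b_i-E_i$, so that $\E V_i^2=\eta^2$. The variable $E_2$ has density at most one and is independent of $(E_1,V_1)$. Thus $p\le2\PP(|E_1-E_2|\le2|V_1|)\le8\eta$. Moreover $b_i$ is geometric with mean $\mu=\eta^{-2}$, and $\E[E_i\mid b_i]=(b_i+1)/(1+\mu)$. Therefore
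\[
\lambda=\frac{\E|b_1-b_2|}{1+\mu}=\frac{2\mu}{1+2\mu}\ge\frac23 .
\]

\noindent\textit{3. Distortion and outliers.} Let $O$ have the law of an outlier. The function $\chi(z)=\E\sign(f(z)-O)$ is nondecreasing, and
\[
\E[y_{12}\mid E_1,E_2]=\gamma^2\sign\big(f(E_1)-f(E_2)\big)+\gamma(1-\gamma)\big(\chi(E_1)-\chi(E_2)\big).
\]
Multiplied by $\sign(E_1-E_2)$, this is almost surely at least $\gamma^2\one\{E_1\in I\}$. By \eqref{eq:lp}, \eqref{eq:lh} and \eqref{eq:ker},
\[
\lambda\ge\gamma^2\,\E\big[|E_1-E_2|\one\{E_1\in I\}\big],\qquad\lambda_h\ge\tfrac7{16}\gamma^2\,\E\big[\psi_1^2\one\{E_1\in I\}\big]\quad\text{for all }h\in(0,1].
\]
Take for $\beta$ the smaller of these two positive numbers.
\end{proof}

\end{document}
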